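# Credit Scoring with Networked Feedback: A Sharp Tail Threshold for the Collapse of Published Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scoring scheme of Li, Wang, Djehiche and Hu, clients link to others whose published scores are close to their own creditworthiness, and the lender recomputes the scores from these links. This paper asks for which populations the scores remain informative when this loop runs indefinitely. For a large population with constant true scores and a regular density, the answer is shown to depend only on the tails. The critical decay is $e^{-x^2/8}$, in units of the homophily scale. Firstly, if both tails are at least this heavy, any two clients with different creditworthiness stay separated forever. Secondly, if both tails decay at a faster Gaussian rate, all scores converge to one number. Thirdly, if there is one tail of each kind, almost every score diverges towards the heavy side. In particular, a Gaussian population collapses if and only if its standard deviation is less than twice the homophily scale, and the transition is discontinuous. A uniform population collapses whatever its width.

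## 1. Introduction

Financial ties carry information about creditworthiness because they tend to join similar clients. Wei et al. (2016) quantify this information in a static model. Li et al. (2019) introduce a dynamic model in which clients see only each other's *published* scores, and a recursive Bayes estimator corrects these scores from the resulting network. They study a uniform population with constant true scores. They conclude that the estimator is consistent for middle-class clients as the population grows, and biased inwards near the boundary. However, every corrected score is an average of earlier published scores, so errors at the boundary are fed back into the data. It is not clear whether the middle class is protected from them in the long run.

Related feedback loops have been studied in several fields. Perdomo et al. (2020) prove convergence of retraining when predictions have a weak effect on the data. Consensus and clustering are well understood for mean shift (Cheng, 1995) and for mean-field opinion models (Como and Fagnani, 2011; Hendrickx and Olshevsky, 2016). Gabet et al. (2026) find a collapse threshold for the iterates of a fixed two-point Bayes denoiser. For models retrained on their own samples, keeping all past data keeps the error bounded (Gerstgrasser et al., 2024), and Turgeman and Tirer (2026) give a sharp consistency criterion within the Gaussian family. These results do not cover the scoring loop. Its interaction is asymmetric, each client keeps a private type that resists consensus, and the score distribution does not stay in a parametric family.

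The aim of this paper is to determine which populations can sustain informative scores. Three regimes are identified, separated by the tail $e^{-x^2/8}$. The bulk of the population plays no role in the classification. An arbitrarily small Gaussian subpopulation with standard deviation 2 prevents collapse, while truncating an arbitrarily wide Gaussian population causes it. The main tool is a Lyapunov function for the asymmetric interaction, which is applied on finite ranges of clients to carry information from the tails to the centre.

Section 2 describes the model and its large-population limit. Sections 3 and 4 treat heavy and light tails, respectively. Section 5 applies the results to Gaussian and uniform populations, and Section 6 discusses their meaning and limitations.

## 2. Mathematical model of recursive scoring

### 2.1 Network modeling

We use the model of Li et al. (2019, Section 4) with constant true scores, as in their consistency analysis and simulations. The homophily scale is normalized to one, and $K(v)=e^{-v^2/2}$.

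The true scores $x_1,\dots,x_N$ are independent with law $\mu$. Given these, the initial estimates $\hat x_i(0)\sim\mathcal N(x_i,P_0)$ are independent, and $\hat P_i(0)=P_0>0$. In period $t\ge1$, client $i$ links to $j\ne i$ with probability $\nu K(x_i-\hat x_j(t-1))$, where $\nu\in(0,1]$. The link indicators $g_{ij}(t)$ are independent given the past. With $n_i(t)=\sum_jg_{ij}(t)$, the estimator is

$$
\begin{aligned}
\hat P_i(t)^{-1}&=\hat P_i(t-1)^{-1}+n_i(t),\\
\hat x_i(t)&=\hat x_i(t-1)+\hat P_i(t)\sum_j g_{ij}(t)\big(\hat x_j(t-1)-\hat x_i(t-1)\big).
\end{aligned}\tag{1}
$$

To describe large populations, put $\rho_0=\mu*\mathcal N(0,P_0)$. For $t\ge1$ define

$$
\pi_t=\frac1t\sum_{s=0}^{t-1}\rho_s,\qquad p_t(x)=\int K(x-y)\,\pi_t(dy),\qquad T_t(x)=\frac{\int yK(x-y)\,\pi_t(dy)}{p_t(x)},\tag{2}
$$

and let $\rho_t$ be the image of $\mu$ under $T_t$.

**Theorem 2.1.** *For each $t\ge1$, $\hat x_1(t)-T_t(x_1)\to0$ and $\hat P_1(t)\to0$ in probability as $N\to\infty$.*

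*Proof.* Summing (1) gives

$$
\hat x_1(t)=\frac{\hat x_1(0)/P_0+\sum_{s<t}\sum_jg_{1j}(s+1)\hat x_j(s)}{1/P_0+\sum_{s<t}\sum_jg_{1j}(s+1)},
$$

and the denominator is $\hat P_1(t)^{-1}$. We use induction on $t$. Let $s<t$, and let $\varphi(y)$ be $1$ or $y$. Given the past, $N^{-1}\sum_jg_{1j}(s+1)\varphi(\hat x_j(s))$ has variance at most $C(1+x_1^2)/N$ and mean

$$
\frac\nu N\sum_{j\neq1}K(x_1-\hat x_j(s))\,\varphi(\hat x_j(s)).
$$

The function $K(x_1-\cdot)\varphi$ and its derivative are bounded by $C(1+|x_1|)$. For $s\ge1$, exchangeability and the induction hypothesis therefore allow $\hat x_j(s)$ to be replaced by $T_s(x_j)$. For $s=0$, the $\hat x_j(0)$ are already independent with law $\rho_0$. By the law of large numbers, the mean converges in probability to $\nu\int K(x_1-y)\varphi(y)\rho_s(dy)$. Both claims follow. ∎

### 2.2 Problem formulation

Thus $T_t(x)$ is the score published for a client of creditworthiness $x$, and the problem is to find its behavior as $t\to\infty$. Section 4 uses the following regularity condition.

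**Assumption 1.** The law $\mu$ has a density $f$, and there are $x_-\le0\le x_+$ and $\kappa_\pm>0$ such that:

- $\inf_{[x_-,x_+]}f>0$;
- $f(x)e^{\kappa_+x^2/2}$ is nonincreasing on $[x_+,\infty)$;
- $f(x)e^{\kappa_-x^2/2}$ is nondecreasing on $(-\infty,x_-]$.

This allows bounded support and any number of modes. The right tail is called *light* if one can take $\kappa_+>1/4$. It is called *heavy* if $\mu\ge\alpha\mathcal N(0,4)$ as measures on $[0,\infty)$ for some $\alpha>0$. The left tail is classified by reflection, which commutes with (2), as do translations. Under Assumption 1, the following will be proved.

| | Right tail light | Right tail heavy |
|---|---|---|
| **Left tail light** | $T_t\to$ a finite constant | $T_t\to+\infty$ |
| **Left tail heavy** | $T_t\to-\infty$ | scores stay bounded and separated |

**Remark 1.** A Gaussian calculation suggests the constant $1/4$. If $\mu=\mathcal N(0,\sigma^2)$ and the published scores are $cx$ with $c>0$, then (2) returns the slope $c^2\sigma^2/(1+c^2\sigma^2)$. This equals $c$ exactly when $c(1-c)=\sigma^{-2}$, which requires $\sigma\ge2$. The calculation reflects the familiar underdispersion of posterior means (Louis, 1984). It does not decide the problem even for Gaussian $\mu$, since $\pi_t$ is a mixture and $T_t$ is nonlinear for $t\ge2$.

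We shall use the notation

$$
r_t=\sqrt{-2\log p_t},\qquad q_t(x)=\int K(x-T_t(z))\,\mu(dz),\qquad k_t(x,z)=\frac{K(x-T_t(z))}{p_t(x)},
$$

and $A_t(x)=q_t(x)/p_t(x)=\int k_t(x,z)\mu(dz)$. The index $t$ is dropped when it is fixed. The first part of the next lemma is standard in empirical Bayes theory (Jiang and Zhang, 2009; Efron, 2011).

**Lemma 2.2.** *We have $(\log p)'=T-x$, $T'\ge0$ and $(T-x)^2+T'\le r^2$. The function $r$ is 1-Lipschitz, and $|T(x)|\le2|x|+r(0)$. Moreover,*

$$
k(x,z)=k(x',z)\exp\int_x^{x'}\big(T(v)-T(z)\big)\,dv,\tag{3}
$$

$$
(t+1)p_{t+1}=(t+A_t)p_t,\qquad T_{t+1}(x)-T_t(x)=\frac{\int(T_t(z)-T_t(x))\,k_t(x,z)\,\mu(dz)}{t+A_t(x)}.\tag{4}
$$

*Proof.* Let $Y$ have law $K(x-y)\pi(dy)/p(x)$. Differentiation gives $(\log p)'=\mathbb EY-x$ and $T'=\operatorname{Var}Y$. By Jensen's inequality, $\mathbb E(Y-x)^2\le2\log\mathbb Ee^{(Y-x)^2/2}=r^2$. Hence $|(r^2)'|\le2r$, which gives the Lipschitz property and the bound on $|T|$. Identity (3) follows from $\partial_x\log k(x,z)=T(z)-T(x)$, and (4) follows from (2). ∎

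## 3. Persistence of scores under heavy tails

In this section a Gaussian lower barrier for $p_t$ is shown to be preserved by the recursion. Assumption 1 is not needed, and $C$ denotes absolute constants. For $\sigma\ge2$ put

$$
c_\sigma=\tfrac12\Big(1+\sqrt{1-4/\sigma^2}\Big),\qquad \beta=1-c_\sigma\in(0,\tfrac12],
$$

so that $\beta c_\sigma=\beta-\beta^2=\sigma^{-2}$.

**Lemma 3.1.** *There is an absolute constant $C_0\ge2$ with the following property. Let $\alpha\in(0,1]$, $\ell\ge C_0\log(\sigma/\alpha)$ and $\psi_t(z)=\log p_t(z)+\beta z^2/2+\ell$. Suppose that $\mu\ge\alpha\mathcal N(0,\sigma^2)$ on $[x-2,x+2]$, that $p_1(x)\ge e^{-\ell-x^2/(2\sigma^2)}$, and that $\psi_t\ge0$ on $[x-1,x+1]$. Then $\psi_{t+1}(x)\ge0$.*

*Proof.* By reflection let $x\ge0$, and suppose $\psi_{t+1}(x)<0$. Since $p_{t+1}=(tp_t+q_t)/(t+1)$ and $p_{t+1}\ge p_1/(t+1)$,

$$
q_t(x)e^{\beta x^2/2}<e^{-\ell},\qquad \psi_t(x)<1/t,\qquad \beta^2x^2<2\log(t+1).
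$$

In particular $\beta x\psi_t(x)\le2$. Put $d(z)=\psi_t'(z)=T_t(z)-c_\sigma z$. Expanding the squares gives

$$
K(x-T_t(z))\,e^{-\frac{z^2}{2\sigma^2}+\frac{\beta x^2}2}=\exp\Big[\beta x\,d(z)-\frac{(c_\sigma(z-x)+d(z))^2}2-\frac{(z-x)^2}{2\sigma^2}\Big].
$$

Therefore

$$
e^{-\ell}>\frac{\alpha\Lambda}{C\sigma},\qquad\text{where}\quad \Lambda=\int_{\{|z-x|\le2,\ |d(z)|\le3\}}e^{\beta x\,d(z)}\,dz .
$$

Firstly, suppose $d(z_0)=1$ for some $z_0\in[x-1,x+1]$. Since $r_t(x)^2\le\beta x^2+2\ell$, Lemma 2.2 gives

$$
|d'|\le(r_t(x)+2)^2\le C(1+\ell)(1+\beta x^2)\quad\text{on }[x-2,x+2].
$$

Integrating over the neighborhood of $z_0$ where $|d-1|\le1/2$ yields

$$
\Lambda\ge\frac{e^{\beta x/2}}{C(1+\ell)(1+\beta x^2)}\ge\frac{\beta}{C(1+\ell)}.
$$

Secondly, suppose there is no such $z_0$. Since $\int_{x-1}^xd\le\psi_t(x)<1$, we have $d<1$ throughout $[x-1,x+1]$. Also $\int_x^{x+1}d\ge-\psi_t(x)>-1$. Markov's inequality for $1-d$ shows that $E=\{z\in[x,x+1]:d(z)\ge-3\}$ has length at least $1/2$. Moreover $\int_Ed\ge-\psi_t(x)$. Jensen's inequality now gives $\Lambda\ge|E|e^{-\beta x\psi_t(x)/|E|}\ge e^{-4}/2$.

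Since $\beta\ge\sigma^{-2}$, both cases imply $(1+\ell)e^{-\ell}>\alpha/(C\sigma^3)$. The left side is at most $2(\alpha/\sigma)^{C_0/2}$, and $\alpha/\sigma\le1/2$. This is a contradiction for large $C_0$. ∎

**Theorem 3.2.** *Suppose $\mu\ge\alpha\mathcal N(0,\sigma^2)$ with $\alpha>0$ and $\sigma\ge2$, and let $\ell=C_0\log((\sigma+P_0)/\alpha)$. Then for all $t\ge1$ and all $x$,*

$$
(T_t(x)-x)^2\le r_t(x)^2\le\beta x^2+2\ell.\tag{5}
$$

*Moreover, $\inf_t\,(T_t(z)-T_t(x))>0$ whenever $x<z$.*

*Proof.* Gaussian convolution gives

$$
p_1(x)\ge\alpha(1+\sigma^2+P_0)^{-1/2}e^{-x^2/(2\sigma^2)}\ge e^{-\ell-x^2/(2\sigma^2)}.
$$

Thus $\psi_1\ge0$, and Lemma 3.1 gives $\psi_t\ge0$ for all $t$. This is (5).

Suppose $T_t(z)-T_t(x)\to0$ along a sequence of times, not necessarily distinct. Let $\pi_*$ be a vague limit of $\pi_t$ along a subsequence, and define $p_*,T_*$ from it by (2). Then $p_*(v)\ge e^{-\ell-\beta v^2/2}$ and $T_*(z)=T_*(x)$. Since $T_*'$ is a variance, $\pi_*$ is concentrated at one point $y$. Hence $p_*(v)\le K(v-y)$, which contradicts $\beta<1$. ∎

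## 4. Collapse of scores under a light tail

Assumption 1 holds throughout this section, and $\kappa=\kappa_+$. Up to and including Theorem 4.5, $\rho_0$ may be any probability measure. The positive constants $C,\varepsilon$ may change from line to line, but never depend on $t$ or on the scale $X$ introduced below.

For $x\ge\xi\ge x_+$ and $v\ge0$, Assumption 1 gives

$$
f(x+v)\le e^{-\kappa\xi v}f(x),\qquad \mu[\xi,\xi+v]\ge(e^{\kappa\xi v}-1)\,\mu[\xi+v,\infty),\tag{6}
$$

where the second inequality follows by integrating the first. It also gives $\mu[x,\infty)\le Cf(x)\le Ce^{-\kappa x^2/2}$ for $x\ge x_+$, and similarly on the left. Hence

$$
\mu(|x|>v)\le Ce^{-\varepsilon v^2},\qquad f(x)\ge\varepsilon\min\{\mu(-\infty,x],\,\mu[x,\infty)\}\quad\text{for all }x.\tag{7}
$$

### 4.1 Growth of the scores

We begin by showing that the scores can escape only very slowly.

**Lemma 4.1.** *Let $R_t=\max_{1\le s\le t}r_s(0)$. Then $R_t=O(\sqrt{\log\log t})$.*

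*Proof.* Put $u_t=-\int\log p_t\,d\mu$, $\tilde u_t=-\int\log q_t\,d\mu$ and $B=r_t(0)$. Since $r_t$ is 1-Lipschitz, $u_t=B^2/2+O(B+1)$. Convexity of $-\log$ gives $u_{t+1}-u_t\le(\tilde u_t-u_t)/(t+1)$. It suffices to prove

$$
\tilde u_t-u_t\le Ce^{-\varepsilon B^2}.
$$

Indeed, after decreasing $\varepsilon$, this gives $e^{\varepsilon u_{t+1}}\le e^{\varepsilon u_t}+C/t$, so that $u_t=O(\log\log t)$.

Let $\Delta=\frac12r^2-\frac12(T-x)^2$. Then $\Delta\ge0$ and $\Delta'=-(T-x)T'$. Jensen's inequality gives $2\tilde u\le\iint(x-T(z))^2\mu(dx)\mu(dz)$, which rearranges to

$$
2(\tilde u-u)\le\iint\big[(z-x)(T(z)-T(x))-\Delta(x)-\Delta(z)\big]\,\mu(dx)\mu(dz).\tag{8}
$$

The integrand is at most $C(1+B)(1+x^2+z^2)$, so only large $B$ need be considered.

Let $E_0=\{|T|\le B/2\}$ and $E_\pm=\{\pm T>B/2\}$. If $\mu(E_0)\ge e^{-B^2/4}$, then $-\log q(x)\le B^2/4+(|x|+B/2)^2/2$. In this case $\tilde u\le3B^2/8+O(B)<u$.

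Now let $\mu(E_0)<e^{-B^2/4}$. If both $E_\pm$ meet $[-B,B]$, where $T'\le4B^2$, then $E_0$ has length at least $1/(4B)$. By (7), $\min_\pm\mu(E_\pm)\le CB\mu(E_0)$. Otherwise one of $E_\pm$ lies in $\{|x|>B\}$. In either case, after a reflection if necessary, the interval $E=E_+\cap[-B/8,B/8]$ satisfies $\mu(E^c)\le Ce^{-\varepsilon B^2}$. For $x<z$ in $E$,

$$
\Delta(x)\ge\int_x^z(T(v)-v)T'(v)\,dv\ge\frac{3B}8(T(z)-T(x))\ge(z-x)(T(z)-T(x)).
$$

Thus the integrand in (8) is nonpositive on $E\times E$. The Cauchy–Schwarz inequality bounds the remaining part by $Ce^{-\varepsilon B^2}$. ∎

### 4.2 A truncated Lyapunov function

Fix $\delta\in(0,1/3]$. Let $X$ be large, and put $X_j=(1+j\delta)X$ for $j=1,2,3$. A time $t$ is called *$X$-regular* if $t\ge e^{X^3}$ and $r_t(0)\le X$. At such a time, Lemma 2.2 gives

$$
|T|\le5X,\qquad T'\le9X^2,\qquad A\le1/p\le e^{5X^2}\qquad\text{on }[-2X,2X].\tag{9}
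$$

Put $\bar A_t=1+A_t(X_2)+A_t(X_3)$. By (4) and (9), $A_t/t\le2\log\frac{(t+1)p_{t+1}}{tp_t}$ on $[-2X,2X]$. Consequently, if all times in $[t_0,t_1)$ are $X$-regular, then

$$
\sum_{t_0\le t<t_1}\bar A_t/t\le C\big(\log(t_1/t_0)+X^2\big).\tag{10}
$$

The next lemma controls the upward pull exerted by clients beyond $X_3$, measured by

$$
S_t(x)=\int_{z>X_3}\big(1+T_t(z)-T_t(x)\big)k_t(x,z)\,\mu(dz).
$$

**Lemma 4.2.** *There is $\varepsilon_0=\varepsilon_0(\kappa,\delta)>0$ such that, for large $X$ and $X$-regular $t$,*

$$
S_t\le CX\bar A_t\ \text{ on }[-2X,X_3],\qquad S_t\le e^{-\varepsilon_0X^2}\bar A_t\ \text{ on }[-2X,X_1].
$$

*Proof.* Clients with $T(z)>10X$ contribute at most

$$
\sup_{y\ge10X}(1+y+5X)e^{5X^2-(y-2X)^2/2}\le e^{-X^2}.
$$

Hence $S(x)\le e^{-X^2}+16X\int_{z>X_3}k(x,z)\mu(dz)$. For $x\le X_3<z$, (3) gives $k(x,z)\le k(X_3,z)$. This proves the first bound.

For $x\le X_1$ and $z>X_3$, (3) gives

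$$
k(x,z)\le k(X_2,z)\,e^{-\delta X(T(z)-T(X_2))}.
$$

Let $\theta=\kappa\delta/8$. Clients with $T(z)-T(X_2)>\theta X$ contribute at most $e^{-\delta\theta X^2}A(X_2)$ to $\int_{z>X_3}k(x,z)\mu(dz)$. For any other $z>X_3$ and any $v\in[X_2,X_3]$,

$$
\log\frac{k(X_2,z)}{k(X_2,v)}=(T(z)-T(v))\Big(X_2-\frac{T(z)+T(v)}2\Big)\le7\theta X^2 .
$$

Thus $k(X_2,z)\,\mu[X_2,X_3]\le e^{7\theta X^2}A(X_2)$. By (6), these clients contribute at most $e^{7\theta X^2}A(X_2)/(e^{8\theta X^2}-1)$. The second bound follows. ∎

For a level $a\in\mathbb R$, define

$$
G_a(x,y)=\int_0^{(y-a)_+}s\,e^{(x-a)_+s}\,ds .
$$

This function is nondecreasing in $x$ and $y$, and is at least $(y-a)_+^2/2$. Its exponential factor makes the downward pull within each pair of clients outweigh the upward pull. The pairing argument for symmetric consensus systems (see Hendrickx and Olshevsky, 2016) can then be used despite the asymmetry.

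Let $|a|\le3X$ and $0\le\eta\le X^{-2}$, and let $I\subset[-2X,2X]$ be an interval with right endpoint $X_3$. Let $h\ge0$ satisfy $\int_Ih\le1$ and $h(x)f(z)\le h(z)f(x)$ for $x<z$ in $I$. Define

$$
\phi_t=(T_t-a)_+,\qquad w_t(x)=\Big(\frac{p_t(x)}{K(x-a)}\Big)^{\eta},\qquad W_t(x)=h(x)w_t(x)e^{(x-a)_+\phi_t(x)}\mathbf 1_{\{\phi_t(x)>0\}},
$$

$$
J_t=\int_Ih(x)w_t(x)G_a(x,T_t(x))\,dx,
$$

$$
D_t=\int_IW_t(x)\int_{z<x}\big[(\phi_t(x)-\phi_t(z))^2-\eta\phi_t(x)^2\big]k_t(x,z)\,\mu(dz)\,dx .
$$

At $X$-regular times, $\phi\le8X$ and $e^{-5}\le w\le e^{13}$ on $I$.

**Lemma 4.3.** *For large $X$ and $X$-regular $t$,*

$$
t(J_{t+1}-J_t)\le-\eta J_t-D_t+\int_IW_t\phi_tS_t\,dx+e^{-X^2}.\tag{11}
$$

*Proof.* Firstly, we show that for $x<z$ in $I$,

$$
W(x)k(x,z)f(z)\le W(z)k(z,x)f(x).\tag{12}
$$

We may assume $T(x)>a$. Then $w(x)\le w(z)$, because $(\log w)'=\eta(T-a)$. By (3), $k(x,z)\le k(z,z)$. Furthermore,

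$$
\log\frac{k(z,z)}{k(z,x)}=(T(z)-T(x))\Big(z-\frac{T(z)+T(x)}2\Big)\le(z-a)_+\phi(z)-(x-a)_+\phi(x).
$$

Together with the condition on $h$, this proves (12).

Secondly, we expand $J_{t+1}$ using (4). On $I$, the increments of $T$ and $\log p$ are $O(e^{CX^2}/t)$. For $|y|\le6X$, the functions $G_a$ and $\partial_yG_a$, and the Lipschitz constant of $\partial_yG_a$ in $y$, are at most $e^{CX^2}$. Since $hwG_a\le W\phi^2/2$, Taylor's formula gives

$$
t(J_{t+1}-J_t)\le-\eta J_t+\int_IW(x)\int F(x,z)k(x,z)\,\mu(dz)\,dx+e^{CX^2}/t,
$$

where $F(x,z)=\eta\phi(x)^2/2+\phi(x)(T(z)-T(x))$. The last term is at most $e^{-X^2}$.

The pairs with $z>X_3$ contribute at most $\int_IW\phi S$, since $\eta\phi/2\le1$. For the pairs with $x<z\le X_3$, we apply (12) and exchange the names of $x$ and $z$. As $F(x,z)\ge0$ whenever $x<z$, their contribution is at most $\int_IW(x)\int_{z<x}F(z,x)k(x,z)\mu(dz)dx$. We add this to the contribution of the pairs with $z<x$, for which

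$$
\begin{aligned}
F(x,z)+F(z,x)&=\tfrac\eta2\big(\phi(x)^2+\phi(z)^2\big)-(\phi(x)-\phi(z))(T(x)-T(z))\\
&\le\eta\phi(x)^2-(\phi(x)-\phi(z))^2 .
\end{aligned}
$$

The sum is at most $-D_t$, which proves (11). ∎

### 4.3 Long-run analysis

The truncation error in (11) is small only if the scores of extreme clients are controlled. The following lemma obtains this control by repeatedly lowering a linear upper bound on $T_t$. This is where the threshold enters.

**Lemma 4.4.** *Let $c_0>0$ be such that $c(1-c)<\kappa$ for all $c\ge c_0$. Then there is $L\ge1$ such that*

$$
T_t(x)\le c_0x\qquad\text{whenever }x\ge L(1+R_t)\text{ and }\log t\ge Lx^{10}.
$$

*Proof.* Let $H(c)$ denote the conclusion with $c$ in place of $c_0$. Lemma 2.2 gives $H(3)$, so assume $c_0<3$. Choose $\delta\in(0,1/3]$ and $\gamma>0$ with $c(1-c+3\delta)_+\le\kappa-\gamma$ for all $c\in[c_0,3]$. Put

$$
\varepsilon_1=\tfrac13\min\{\varepsilon_0,\gamma\delta,1\},\qquad\zeta=\min\{\delta,\varepsilon_1/(2\kappa)\}.
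$$

We show that $H(c)$ implies $H(c/(1+\zeta/2))$ for every $c\in[c_0,3]$. Finitely many applications then give $H(c_0)$.

Let $x^*\ge L'(1+R_{t_1})$ and $\log t_1\ge L'(x^*)^{10}$. Set $X=x^*/(1+\zeta)$ and $t_0=\lfloor t_1e^{-X^{10}}\rfloor$. If $L'$ is large enough, then $X$ is large, every $t\in[t_0,t_1]$ is $X$-regular, and $H(c)$ gives $T_t(x)\le cx$ on $[X,2X]$ for these $t$. We apply Lemma 4.3 with

$$
a=cX,\qquad I=[X,X_3],\qquad h(x)=e^{-\kappa X(x-X)},\qquad\eta=X^{-7}.
$$

The condition on $h$ holds by (6).

*Step 1: $D_t\ge0$.* Fix $x\in I$ with $\phi(x)>0$, and put $\theta=\min\{\phi(x),1/X\}\ge\phi(x)/(8X^2)$. Since $T(X)\le a$, there is $\xi\in[X,x)$ with $T(\xi)=T(x)-\theta$. By (9), $T$ varies by at most $10/X$ on $[\xi-X^{-3},x]$. Hence $k(x,\cdot)$ varies there by a factor of at most $e^{70}$. By (6), $\mu[\xi,\infty)\le CX^2\mu[\xi-X^{-3},\xi]$. It follows that

$$
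\int_{z<x}k(x,z)\,\mu(dz)\le CX^2\int_{z\le\xi}k(x,z)\,\mu(dz).
$$

For $z\le\xi$ we have $\phi(x)-\phi(z)\ge\theta$. Therefore

$$
\int_{z<x}(\phi(x)-\phi(z))^2k(x,z)\,\mu(dz)\ge\frac{\phi(x)^2}{CX^6}\int_{z<x}k(x,z)\,\mu(dz),
$$

which gives $D_t\ge0$ for large $X$.

*Step 2: decay of $J_t$.* On $I$,

$$
(x-a)_+\phi(x)\le(1-c+3\delta)_+X\cdot c(x-X)\le(\kappa-\gamma)X(x-X).
$$

Thus $W(x)\le Ce^{-\gamma X(x-X)}$ and $J_t\le CX$. Splitting $I$ at $X_1$ and using Lemma 4.2, we get $\int_IW\phi S\le C(e^{-\varepsilon_0X^2}+Xe^{-\gamma\delta X^2})\bar A_t$. Hence (11) yields

$$
J_{t+1}\le(1-\eta/t)J_t+e^{-2\varepsilon_1X^2}\bar A_t/t .
$$

Since $X^{10}\le\log(t_1/t_0)\le2X^{10}$, iteration and (10) give

$$
J_{t_1}\le CXe^{-X^3}+CX^{10}e^{-2\varepsilon_1X^2}\le e^{-\varepsilon_1X^2}.
$$

*Step 3: the improved bound.* If $T_{t_1}(x^*)>a+1$, then $G_a(x,T_{t_1}(x))\ge1/2$ on $[x^*,x^*+1]\subset I$. This gives $J_{t_1}\ge C^{-1}e^{-\kappa\zeta X^2-\kappa X}$, contradicting Step 2. Thus

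$$
T_{t_1}(x^*)\le\frac{cx^*}{1+\zeta}+1\le\frac{cx^*}{1+\zeta/2}.\qquad∎
$$

When $\kappa>1/4$, every $c_0>0$ is admissible. This is enough to remove the truncation.

**Theorem 4.5.** *Suppose the right tail is light. For every initial law $\rho_0$ there is $m\in[-\infty,\infty)$ such that $T_t(x)\to m$ for $\mu$-almost every $x$. If $m$ is finite, then $R_t$ is bounded, and the convergence holds at every $x\in\mathbb R$ and in $L^2(\mu)$.*

*Proof. Step 1: convergence of the Lyapunov functions.* Take $\delta=1/3$ and $0<9c_0<\min\{\varepsilon_0,\kappa/2\}$, and let $t_n=\lceil e^{n^{11}}\rceil$. By Lemmas 4.1 and 4.4, for large $n$ every $t\in[t_n,t_{n+1}]$ is $n$-regular and satisfies $T_t(3n)\le3c_0n$.

Fix $a\in\mathbb R$. For $t_n\le t<t_{n+1}$, let $J_t^a$ and $D^a_t$ be the quantities of Lemma 4.3 with $X=n$, $I=[-2n,2n]$, $h=f$ and $\eta=0$. Both are nonnegative. For large $n$, $t\in[t_n,t_{n+1}]$ and $x\le2n+2$, both $G_a(x,T_t(x))$ and $\phi_t(x)e^{(x-a)_+\phi_t(x)}$ are at most $e^{7c_0n^2}$. By Lemma 4.2,

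$$
\int_IW\phi S\le e^{7c_0n^2}\big(e^{-\varepsilon_0n^2}+Cn\,\mu[n,\infty)\big)\bar A_t\le e^{-c_0n^2}\bar A_t .
$$

By (10), the last two terms of (11) add at most $Cn^{10}e^{-\varepsilon n^2}$ to $J^a$ over the $n$th block. Enlarging $I$ at time $t_{n+1}$ adds at most $e^{7c_0n^2}\mu[2n,\infty)+Cn^2\mu(-\infty,-2n]$. These errors are summable in $n$. Therefore

$$
J_t^a\to j(a)<\infty,\qquad\sum_tD_t^a/t<\infty.\tag{13}
$$

*Step 2: limit points.* For each $x$, $\sup_tT_t(x)<\infty$. If $\mu(x,\infty)>0$, this follows from monotonicity of $T_t$ and boundedness of $J^0_t$. Otherwise $T_t(x)$ is nonincreasing in $t$ by (4). By Helly's theorem, every sequence of times tending to infinity has a subsequence along which $T_t$ converges pointwise to some $T_*:\mathbb R\to[-\infty,\infty)$. Every such limit point satisfies

$$
\int G_a(x,T_*(x))\,\mu(dx)=j(a)\qquad\text{for all }a.\tag{14}
$$

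Indeed, bounded convergence applies on each half-line $x\le b$. For $x\ge a$, the substitution $s\mapsto s+1$ gives $G_a(x,y)\le e^{-(x-a)}G_{a-1}(x,y)$. Hence, for $b\ge a$, the part of $J_t^a$ with $x>b$ is at most $e^{-(b-a)}J_t^{a-1}$. This tends to zero as $b\to\infty$, uniformly in $t$, and (14) follows.

*Step 3: identification of the limit.* If $j\equiv0$, then $T_t\to-\infty$ in $\mu$-measure. By monotonicity, $T_t(x)\to-\infty$ whenever $\mu(x,\infty)>0$, and hence almost everywhere.

Otherwise, by (14), every limit point is finite on a set of positive measure. Hence $\liminf q_t(0)>0$, and averaging gives $\inf p_t(0)>0$. So $R_t$ is bounded and $|T_t(x)|\le2|x|+C$.

By (13) and a diagonal argument, some limit point $T_*$ is attained along times at which $D_t^a\to0$ for every integer $a$. Since $p_t\le1$,

$$
D_t^a\ge\int_{|x|\le2n}\int_{z<x}(\phi_t(x)-\phi_t(z))^2K(x-T_t(z))\,\mu(dz)\mu(dx).
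$$

By Fatou's lemma, $(T_*-a)_+$ is almost everywhere constant for every integer $a$. Thus $T_*$ equals a finite constant $m$ almost everywhere.

Now (14) gives $j(m)=0$, so every limit point is at most $m$ almost everywhere. Equation (14) with $a=m-1$ then forces every limit point to equal $m$ almost everywhere. By dominated convergence, $T_t\to m$ in $L^2(\mu)$. Consequently $\rho_t$ and $\pi_t$ converge weakly to the point mass at $m$, and (2) gives $T_t(x)\to m$ for every $x$. ∎

We now return to $\rho_0=\mu*\mathcal N(0,P_0)$ and complete the classification.

**Theorem 4.6.** *Let Assumption 1 hold.*

1. *If both tails are light, then $T_t$ converges to a finite constant, pointwise and in $L^2(\mu)$.*
2. *If the right tail is light and the left tail is heavy, then $T_t(x)\to-\infty$ for $\mu$-almost every $x$. If the roles are reversed, the limit is $+\infty$.*

*Proof.* In the first case, Theorem 4.5 and its reflection exclude both infinite limits.

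In the second case, suppose that the limit $m$ in Theorem 4.5 is finite. We use Lemma 3.1 with $\sigma=2$ and $\beta=1/2$. Since $R_t$ is bounded, a large $\ell$ ensures $\psi_t\ge0$ on $[-2,0]$ for all $t$. For $x\le0$,

$$
p_1(x)\ge\frac{\alpha}{2\sqrt{5+P_0}}\,e^{-x^2/8},
$$

because the negative half-line contributes at least half of the Gaussian convolution at $x$. After increasing $\ell$, Lemma 3.1 applies at every $x\le-2$. By induction, $\psi_t\ge0$ on $(-\infty,0]$ for all $t$. Letting $t\to\infty$ in $(T_t(x)-x)^2\le r_t(x)^2$ gives $(m-x)^2\le x^2/2+2\ell$ for all $x\le0$, which is impossible. The last statement follows by reflection. ∎

## 5. Special cases

### 5.1 Gaussian population

For Gaussian populations the classification includes the critical value, and the size of the jump at the threshold can be computed.

**Theorem 5.1.** *Let $\mu=\mathcal N(0,\sigma^2)$ and $\mathrm{MSE}_t=\int(T_t(x)-x)^2\mu(dx)$.*

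1. *If $\sigma<2$, then $T_t(x)\to0$ for every $x$, and $\mathrm{MSE}_t\to\sigma^2$.*
2. *If $\sigma\ge2$, then distinct clients stay separated, $\sup_t\mathrm{MSE}_t\le2+2C_0\log(\sigma+P_0)$, and*

$$
\lim_{|x|\to\infty}\ \limsup_{t\to\infty}\Big|\frac{T_t(x)}x-\frac{1+\sqrt{1-4/\sigma^2}}2\Big|=0.
$$

*Proof.* Here $\kappa_\pm=\sigma^{-2}$ and every $T_t$ is odd, so the first part follows from Theorem 4.6. For $\sigma\ge2$, Theorem 3.2 gives the separation and shows that $R_t$ is bounded. It also gives the error bound, since $\beta\sigma^2=1/c_\sigma\le2$.

For any $c>c_\sigma$, Lemma 4.4 gives $\limsup_tT_t(x)\le cx$ for all large $x$. In the other direction, (5) implies

$$
\int_0^xT_t=\log\frac{p_t(x)}{p_t(0)}+\frac{x^2}2\ge\frac{c_\sigma x^2}2-\ell .
$$

For $x>0$ and $\theta\in(0,1)$, monotonicity then yields $(1-\theta)xT_t(x)\ge c_\sigma x^2/2-\ell-\int_0^{\theta x}T_t$. By the upper bound and the reverse Fatou lemma,

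$$
\liminf_{x\to\infty}\ \liminf_{t\to\infty}\frac{T_t(x)}x\ge\frac{c_\sigma-c\theta^2}{2(1-\theta)}.
$$

Letting $c\downarrow c_\sigma$ and then $\theta\uparrow1$ completes the proof. ∎

The long-run slope for extreme clients therefore jumps from $0$ to $1/2$ at $\sigma=2$.

### 5.2 Uniform population

**Theorem 5.2.** *Let $\mu$ be uniform on $[0,M]$, with any $M>0$. Then $T_t(x)\to M/2$ for every $x$. However, $|T_t(x)-x|\ge d$ requires $t\ge p_1(x)e^{d^2/2}$.*

*Proof.* Both tails are light and $\mu$ is symmetric about $M/2$, so Theorem 4.6 gives the limit. The second claim follows from $p_t\ge p_1/t$ and $(T_t(x)-x)^2\le-2\log p_t(x)$. ∎

**Remark 2.** Theorem 4.5 of Li et al. (2019) asserts that, as $N\to\infty$, clients in $[3,M-3]$ have mean square error at most $1/n_i(t)$. Its setting is a short period, and its proof neglects the boundary at each step by the three-sigma rule. Theorems 2.1 and 5.2 show that the assertion cannot hold for all $t$. At each fixed time, $1/n_i(t)$ and the reported variance vanish as $N\to\infty$. The actual squared error tends to $(T_t(x_i)-x_i)^2$, which approaches $(x_i-M/2)^2$. Large errors take very long to develop, which is consistent with their simulations over 15 periods.

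## 6. Discussion and conclusion

### 6.1 Discussion

The long-run scores of ordinary clients are governed by the most extreme ones. For any law $\mu$ and any $\alpha\in(0,1)$, the population $(1-\alpha)\mu+\alpha\mathcal N(0,4)$ never collapses. A Gaussian population with large $\sigma$ keeps a mean square error of $O(\log\sigma)$ forever, but collapses if it is restricted to a bounded interval. If it is only cut off from below, almost every remaining score tends to $+\infty$. This inflation is very slow, at most of order $\sqrt{\log\log t}$ by Lemma 4.1. The variance reported by (1) reveals none of these effects.

The analysis has several limits. True scores are constant, and $N\to\infty$ is taken before $t\to\infty$. Borderline tails such as $e^{-x^2/8}/|x|$ are not classified. No rate of collapse is obtained. In the heavy-tailed regime, convergence of $T_t$ itself remains open; for Gaussian populations the natural candidate for the limit is $c_\sigma x$.

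### 6.2 Conclusion

This paper has studied the long-run behavior of recursive credit scoring on a network formed from the scores themselves. Two heavy tails keep the scores informative, two light tails lead to a common score, and one tail of each kind leads to unbounded drift. The dividing decay is $e^{-x^2/8}$. For a Gaussian population, the scores remain informative exactly when the standard deviation is at least twice the homophily scale.
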